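\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage[small]{caption}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\area}{\operatorname{area}}
\newcommand{\Balance}{\mathsf{Balance}}
\newcommand{\Draft}{\mathsf{Draft}}

\title{Approximately Fair Budget-Feasible Allocation without Waste}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Indivisible items with sizes are to be divided among agents with budgets, and the items left over go to a charity.
An allocation that is envy-free up to one item (EF1) can be computed in polynomial time, but the known algorithms may withhold items for which agents still have room.
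We study \emph{non-wasteful} allocations, in which this never happens, for arbitrary additive valuations.

We give a deterministic polynomial-time mechanism that is non-wasteful and envy-free up to $\lceil 1+\ln R\rceil$ items, where $R$ is the ratio of the largest size to the smallest.
It is group strategyproof when valuations are public, budgets are private, and agents cannot discard items.
If every budget is known to be at least $\kappa\ge 16$ times the largest size, a second mechanism is non-wasteful, group strategyproof and $(1-3/\sqrt{\kappa})$-EF1.
With no assumption on sizes or budgets, and no incentive guarantee, we compute a non-wasteful allocation that is $(1-\epsilon)$-envy-free up to $O(\epsilon^{-1}\log\epsilon^{-1})$ items.
Finally, a non-wasteful allocation that is exactly EF1 between the agents exists whenever the budgets are equal, but may fail to exist if the size of an item depends on the agent.
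\end{abstract}

\section{Introduction}

A platform distributes paid jobs among providers.
Every job takes a certain number of hours, every provider has a limited number of hours to offer, and the providers may disagree about what the jobs are worth.
The platform wants no provider to envy another.
This is the budget-feasible allocation problem of Wu, Li and Gan~\cite{WLG}.
An agent compares her bundle with those subsets of another bundle that fit her budget.
She makes the same comparison with the unallocated items, which are said to belong to a \emph{charity}.

Gan, Li and Wu~\cite{GLW} began the algorithmic study of envy-freeness up to one item (EF1) in this model.
For identical valuations, they computed $1/2$-EF1 allocations in general and exact EF1 allocations for equal budgets or two agents.
They also obtained $(1-1/\kappa)$-EF1 when every budget is at least $\kappa$ times every size.
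Exact EF1 has since been achieved in polynomial time for all additive valuations~\cite{HMZ,LT}.

These algorithms are free to protect fairness by withholding items.
An EF1 allocation can leave an agent almost idle while the charity holds many items that she wants and has room for.
A platform would find it hard to turn down a job on the ground that the only available provider would then be envied.
Gan et al.\ asked for efficiency criteria other than the comparison with the charity, and suggested Pareto optimality.
This criterion turned out to be incompatible with EF1~\cite{GGT}, which leaves a more basic question.

\begin{quote}
{\em How fair can an allocation be if it may not leave out any item that some agent has room for?}
\end{quote}

These algorithms also take the budgets as given.
Yet the pay and length of a job are often on record, while the hours a provider can spare are known only to her.
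If a rule serves small budgets first, she may do better by concealing some of hers.

\begin{quote}
{\em Can such an allocation be found by a mechanism under which agents report their budgets truthfully?}
\end{quote}

For identical valuations, a greedy algorithm is non-wasteful and envy-free up to two items (EF2)~\cite{BKSSa}.
For different valuations, the best guarantee for non-wasteful allocations that we can extract from the literature is $1/2$-EF1, even as $\kappa\to\infty$ (see Section~\ref{sec:warm}).
We know of no earlier result on the second question.

\subsection{Main Results and Techniques}

All our theorems allow the agents to have different additive valuations.
Our incentive guarantees assume that sizes and valuations are public and that an agent cannot discard part of her bundle.

Our basic mechanism always serves the agent whose bundle has the smallest total \emph{size}, and gives her the item of highest value per unit of size that she can still take.
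It is non-wasteful, group strategyproof, and envy-free up to $\lceil 1+\ln R\rceil$ items, where $R$ is the ratio of the largest size to the smallest (Theorem~\ref{thm:balance}).
The analysis is geometric.
Draw each item as a rectangle with a corner at the origin, whose width is the size of the item and whose area is its value.
We show that the envy towards a set is at most the area of the \emph{union} of its rectangles.

This area is large only if valuable items occur at many different scales of size.
We therefore spend a small part of each budget on a preliminary draft, which shares out the best items of each scale and leaves little area behind.
In the large budget setting, the result is a non-wasteful, group strategyproof and $(1-3/\sqrt{\kappa})$-EF1 mechanism, given a public bound $\kappa\ge16$ (Theorem~\ref{thm:large}).
By comparison, maximizing the Nash social welfare guarantees only $1/2$-EF1 in the limit~\cite{WLG}.
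On arbitrary instances the same algorithm is non-wasteful and $(1-\epsilon)$-envy-free up to $O(\epsilon^{-1}\log \epsilon^{-1})$ items (Theorem~\ref{thm:all}).
This bound does not depend on the sizes, the budgets, or the numbers of agents and items.

We also ask when non-wastefulness is compatible with exact EF1 between the agents.
If the budgets are equal, it always is (Theorem~\ref{thm:uniform}).
We find groups of items such that \emph{every} bundle with one item from each group fits the budget and has no room for any item outside the groups.
If sizes may depend on the agent, then compatibility fails with four agents, even for $\alpha$-EF1 with $\alpha>5/6$ (Theorem~\ref{thm:impossible}).
In that model, waste is sometimes unavoidable.

We do not settle the exact question in full.
With common sizes, we do not know whether a non-wasteful EF1 allocation always exists.
In particular, Theorem~\ref{thm:uniform} uses non-wastefulness in place of the comparison with the charity, and does not guarantee both.
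Our other three positive theorems do include the charity.

\subsection{Related Work}

Barman et al.~\cite{BKSSb} proved that allocations envy-free up to any item exist even with agent-specific sizes.
Hu, Mei and Zhang~\cite{HMZ} computed EF1 allocations in polynomial time for common sizes, and Lim and Teh~\cite{LT} did so for agent-specific sizes.
All three algorithms stop once no agent sufficiently envies the charity, however much room remains.
Non-wasteful allocations are also called maximal.
Igarashi, Manurangsi and Yoneda~\cite{IMY} studied them under conflict constraints, where they are compatible with EF1 for two agents but not in general.

When valuations are private, no deterministic truthful mechanism that allocates all items is EF1, even without budgets~\cite{ABCM}.
Barman, Caragiannis and Shyam~\cite{BCS} studied truthfulness for divisible goods under constraints.
Dughmi and Ghosh~\cite{DG} studied truthful welfare maximization for multiple knapsacks with private compatibilities.

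We use several existing ideas.
Our basic rule is a discrete form of simultaneous eating~\cite{BM}, with size playing the role of time.
Hu et al.~\cite{HMZ} also serve the least loaded agent, in the special case where values are proportional to sizes.
Our incentive proof extends a comparison of two greedy runs from the two-agent analysis in~\cite{GLW}.
The draft is the procedure of Biswas and Barman~\cite{BB} for cardinality constraints, which builds on envy-cycle elimination~\cite{LMMS}.
Bu et al.~\cite{BLLST} applied such a procedure to groups of consecutive items in order to balance a second additive function.

\section{Preliminaries}

There is a set $N$ of $n$ agents and a set $M$ of $m$ items.
Item $g$ has size $s_g>0$.
Agent $i$ has a budget $B_i>0$ and a value $v_i(g)\ge0$ for each item.
Sizes and values extend to sets by addition, and are then written $s(X)$ and $v_i(X)$.
The \emph{density} of $g$ for agent $i$ is $\rho_i(g)=v_i(g)/s_g$.
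We put $\sigma=\max_g s_g$ and $R=\sigma/\min_g s_g$, and abbreviate $X\cup\{g\}$ and $X\setminus\{g\}$ to $X+g$ and $X-g$.

An \emph{allocation} is a partition $(X_0,X_1,\dots,X_n)$ of $M$ with $s(X_i)\le B_i$ for all $i\in N$.
The bundle $X_0$ belongs to the charity, and $N^+=N\cup\{0\}$.

\begin{definition}[$\alpha$-EF$k$]
An allocation is \emph{$\alpha$-envy-free up to $k$ items}, or \emph{$\alpha$-EF$k$}, if for all $i\in N$, $j\in N^+-i$ and $T\subseteq X_j$ with $s(T)\le B_i$, there is a set $K\subseteq T$ of at most $k$ items such that
\[
v_i(X_i)\ge\alpha\cdot v_i(T\setminus K).
\]
We omit $\alpha$ when it equals $1$.
We add the words \emph{between agents} when the condition is required only for $j\ne0$.
\end{definition}

\begin{definition}[Non-wasteful]
An allocation is \emph{non-wasteful} if $s(X_i+g)>B_i$ for all $i\in N$ and $g\in X_0$.
\end{definition}

A \emph{mechanism} knows the sizes and valuations.
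It asks the agents for their budgets and returns an allocation that respects the reported budgets.
An agent has to take on her whole bundle.
She ranks bundles within her true budget by value, and finds any bundle that exceeds it worse than all of these.

\begin{definition}[Group strategyproof]
A mechanism is \emph{group strategyproof} if no nonempty set of agents can misreport their budgets so that every member is strictly better off than under truthful reporting.
\end{definition}

In particular, the truth is then a dominant strategy for every agent.

\section{Warm Up}\label{sec:warm}

We first see how much an EF1 algorithm can waste.
Let $\epsilon=1/q$ for a large integer $q$, and take two agents with budget $1$ and the same valuation.
There are $2q$ ordinary items of size $\epsilon$ and value $\epsilon$, and one special item of size $\epsilon$ and value $2$.
The equal-budget algorithm of~\cite{GLW} gives the special item to one agent, fills the budget of the other, and stops.
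The first agent uses an $\epsilon$ fraction of her budget, although $q$ items remain.

An obvious remedy is to fill the budgets afterwards.
The algorithm of~\cite{BKSSb} returns an EF1 allocation in which nobody envies any affordable subset of the charity.
Suppose that we then hand out charity items until none fits.
A subset of a new bundle consists of a part of the old bundle and a part of the old charity, so the result is $1/2$-EF1.

Filling can lose this factor of $2$ even when items are tiny.
Replace the special item above by $q$ items of size $\epsilon^2$ and value $\epsilon$.
Give these to agent~1, and give $q$ ordinary items to agent~2.
Both have value $1$, and nobody envies anyone.
After the filling, agent~1 has a further $q-1$ ordinary items.
Her bundle is then worth $2-2\epsilon$ even with one item removed, while agent~2 still has value $1$.

The trouble is that the two bundles were equal in value but very different in size.
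This suggests keeping the sizes level throughout.
Size is also a quantity on which agents with different valuations agree.

\section{A Non-Wasteful Strategyproof Mechanism}\label{sec:balance}

Algorithm~\ref{alg:balance} distributes a set $U$ of items subject to capacities $b_1,\dots,b_n$.
We call $s(Y_i)$ the \emph{load} of agent $i$.
Ties are broken by fixed orders of the agents and items.

\begin{algorithm}[h]
\small
\caption{$\Balance(U;b_1,\dots,b_n)$\label{alg:balance}}
$Y_0\leftarrow U$; for each $i\in N$, set $Y_i\leftarrow\emptyset$ and mark $i$ as active\;
\While{some agent is active}{
  Select an active agent $i$ of minimum load\;
  \eIf{some item of $Y_0$ has not been offered to $i$}{
    Offer $i$ such an item $g$ with maximum $\rho_i(g)$\;
    \lIf{$s(Y_i+g)\le b_i$}{move $g$ from $Y_0$ to $Y_i$}
  }{
    Mark $i$ as inactive\;
  }
}
\Return{$(Y_0,Y_1,\dots,Y_n)$}\;
\end{algorithm}

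\begin{theorem}\label{thm:balance}
For additive valuations and arbitrary budgets, the mechanism $\Balance(M;B_1,\dots,B_n)$ runs in polynomial time and is group strategyproof.
Its allocation is non-wasteful and EF$k$ for $k=\lceil1+\ln R\rceil$.
\end{theorem}

Each iteration makes a new offer or deactivates an agent, so there are at most $n(m+1)$ iterations.
An item that remains in $Y_0$ was offered to every agent and did not fit.
Loads only grow, so it does not fit at the end either, and the allocation is non-wasteful.
The next two subsections prove the rest of the theorem.

\subsection{Offers and Incentives}

The incentive guarantee does not depend on how the next agent is selected.

\begin{definition}[Offer procedure]
An \emph{offer procedure} is a deterministic mechanism that starts from bundles independent of the reports, and then offers unallocated items to agents one at a time, subject to the following rules.
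\begin{itemize}
\item An offer is accepted if and only if the item fits in what remains of the agent's reported budget. Accepted items are never taken back.
\item The next offer, or the decision to stop, depends on the reports only through the answers to earlier offers.
\item The items offered to any one agent come in nonincreasing order of her density.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:offer}
Every offer procedure is group strategyproof.
\end{lemma}
\begin{proof}
Compare the truthful run with a run in which some agents misreport.
If all answers agree, then so do the allocations.
Otherwise, consider the first offer that is answered differently.
Say that item $g$ is offered to agent $i$, who holds the set $Y$ in both runs.
Her report $B_i'$ differs from $B_i$, and we show that she does not gain.

If she declines in the truthful run, then $s(Y+g)>B_i$.
She accepts in the other run, so her final bundle there exceeds her true budget.

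If she accepts in the truthful run, then her final value in that run is at least $v_i(Y+g)$.
In the other run she declines, so $B_i'-s(Y)<s_g$.
The items that she accepts later therefore have total size less than $s_g$, and each has density at most $\rho_i(g)$.
Her final value in that run is at most $v_i(Y+g)$.
\end{proof}

In Algorithm~\ref{alg:balance}, the set of items that can be offered to an agent only shrinks, and she is always offered a densest one.
Hence it is an offer procedure.
So is the greedy algorithm from the warm-up section of~\cite{GLW}, which selects the agent of minimum \emph{value}.
For identical valuations that algorithm is EF2~\cite{BKSSa}, and Lemma~\ref{lem:offer} shows that it is group strategyproof as well.

\subsection{Envy Analysis}

Let $w$ be a nonnegative additive function on a set $T$ of items.
Represent $g\in T$ by the rectangle $[0,s_g]\times[0,w(g)/s_g]$, which has area $w(g)$.
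We write $\area(T,w)$ for the area of the union of these rectangles.
Clearly, $\area$ is monotone and subadditive in $T$.

The next lemma is the heart of the analysis.
The parameter $\beta$ will be needed in Section~\ref{sec:large}.

\begin{lemma}\label{lem:envy}
Let $(Y_0,\dots,Y_n)$ be the output of $\Balance(U;b_1,\dots,b_n)$.
Let $i\in N$, $j\in N^+-i$ and $T\subseteq Y_j$.
Suppose that $0<\beta\le1$, that $\beta\cdot s(T)\le b_i$, and that $0\le w(g)\le v_i(g)$ for all $g\in T$.
Then
\[
\beta\cdot w(T)\le v_i(Y_i)+\area(T,w).
\]
\end{lemma}
\begin{proof}
For $x\ge0$, define
\[
T_x=\{g\in T: w(g)/s_g>x\},\qquad y(x)=s(\{g\in Y_i:\rho_i(g)>x\}),
\]
and let $\mu(x)$ be the largest size in $T_x$, or $0$ if $T_x$ is empty.
We claim that
\begin{equation}\label{eq:level}
\beta\cdot s(T_x)\le y(x)+\mu(x).
\end{equation}
Assume that $T_x\neq\emptyset$.
Call an item $g$ \emph{dense} if $\rho_i(g)>x$, and note that all items of $T_x$ are dense.
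Consider the start of the first iteration in which $i$ is selected and every dense unallocated item has already been offered to her.
Such an iteration exists, since $i$ is eventually deactivated.
All earlier offers to $i$ were dense, and no later one is.
Her load at this moment is therefore $y(x)$.
There are two cases.
\begin{itemize}
\item Some $e\in T_x$ is still unallocated.
Then $e$ was offered to $i$ and did not fit, at a time when her load was at most $y(x)$.
Hence $y(x)+s_e>b_i\ge\beta\cdot s(T_x)$.
\item All of $T_x$ has been allocated, necessarily to agent $j$.
Let $e$ be the last item of $T_x$ that $j$ received.
Just before she received it, her load was at least $s(T_x-e)$.
At that time $i$ was active and had load at most $y(x)$.
Since $j$ was selected, $s(T_x-e)\le y(x)$.
\end{itemize}
In both cases $s_e\le\mu(x)$, and \eqref{eq:level} follows.

Now integrate \eqref{eq:level} over $x\ge0$.
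The integral of $s(T_x)$ is $w(T)$, and that of $y(x)$ is $v_i(Y_i)$.
For all but finitely many $x$, the union of the rectangles has width $\mu(x)$ at height $x$.
Hence the integral of $\mu(x)$ is $\area(T,w)$.
\end{proof}

\begin{lemma}\label{lem:area}
If every $g\in T$ satisfies $0<a\le s_g\le b$ and $w(g)\le c$, then $\area(T,w)\le c\,(1+\ln(b/a))$.
\end{lemma}
\begin{proof}
A point $(z,x)$ in the rectangle of $g$ has $z\le b$ and $x\le c/s_g\le c/\max\{a,z\}$.
The area is thus at most $\int_0^b c/\max\{a,z\}\,dz=c+c\ln(b/a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
Only EF$k$ remains to be shown.
Let $j\ne i$ and let $T\subseteq Y_j$ satisfy $s(T)\le B_i$.
We may assume that $|T|>k$.
Let $K$ consist of the $k$ items of $T$ that $i$ values most, and let $c$ be the smallest of their values.
Put $w(g)=\min\{v_i(g),c\}$.
Lemma~\ref{lem:envy} with $\beta=1$ and Lemma~\ref{lem:area} give
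\[
v_i(T\setminus K)+kc=w(T)\le v_i(Y_i)+c\,(1+\ln R)\le v_i(Y_i)+kc.\qedhere
\]
\end{proof}

Taking $w=v_i$ in Lemma~\ref{lem:envy} gives two further guarantees.
If there are only $d$ distinct sizes, then $d$ of the rectangles cover all the others, and the allocation is EF$d$.
If larger items are always at least as dense, meaning that $s_g<s_h$ implies $\rho_i(g)\le\rho_i(h)$ for all $i$, then the rectangles are nested and the allocation is exactly EF1.

\subsection{Tightness of the Analysis}\label{sec:tight}

The logarithm is necessary for this algorithm.
Take two agents with the same valuation and with budgets large enough for all items.
Fix $q>2$ and $r\ge2$.
For $t=1,\dots,r$, there are two items $g_t$ and $h_t$ of size $q^t$, with values $1$ and $2/q$ respectively.
The density order is $g_1,h_1,g_2,h_2,\dots$, and the loads are equal after each pair.
So the agent favored by ties gets every $g_t$, for a value of $r$, and the other gets a value of $2r/q$.

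For $q=4$ we have $R=4^{r-1}$, and at least $r/2$ items must be removed to eliminate the envy.
For large $q$, the allocation is not $\alpha$-EF1 for any fixed $\alpha>0$, however large the budgets are.
Section~\ref{sec:large} repairs this defect.

\section{Exact EF1 in Two Settings}\label{sec:exact}

We now ask for exact EF1 between agents, and set incentives aside.

\subsection{Identical Budget}

\begin{theorem}\label{thm:uniform}
Suppose that the agents have additive valuations and the same budget $B$.
Then a non-wasteful allocation that is EF1 between agents can be computed in polynomial time.
\end{theorem}

We use Algorithm~\ref{alg:draft}, which is due to Biswas and Barman~\cite{BB} and ignores budgets.
It extends disjoint bundles $P_1,\dots,P_n$ by items from a set $G$, with respect to additive valuations $u_1,\dots,u_n$.
Only the agents in a set $S$ take part.
Here $i$ \emph{envies} $j$ if $u_i(P_j)>u_i(P_i)$.
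We call the bundles \emph{EF1 for $u$} if every such envy disappears when some item is removed from $P_j$.

\begin{algorithm}[h]
\small
\caption{$\Draft(S,G,L)$\label{alg:draft}}
\While{there is a cycle of envy among agents of $S$}{
  Give each agent on the cycle the bundle of her successor\;
}
Order $S$ so that $i$ precedes $j$ whenever $i$ envies $j$\;
\For{$L$ rounds, or until $G$ is exhausted}{
  In this order, each $i\in S$ adds to $P_i$ a remaining item of $G$ that maximizes $u_i$\;
}
\end{algorithm}

\begin{lemma}[cf.~\cite{BB}]\label{lem:draft}
Suppose that the bundles are EF1 for $u$, and that $u_i(G)=0$ for all $i\notin S$.
Then $\Draft(S,G,L)$ runs in polynomial time and keeps the bundles EF1 for $u$.
The value $u_i(P_i)$ of each agent grows by at least the value of the items that she picks.
\end{lemma}
\begin{proof}
A rotation keeps the collection of bundles and lowers nobody's value, so it preserves EF1.
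It also reduces the number of envious pairs within $S$, so there are at most $n^2$ rotations.
This proves the claims about time and value.

Now consider the picks, and fix agents $i$ and $j$.
If either lies outside $S$, then $u_i(P_j)$ does not change.
Otherwise, suppose first that $i$ precedes $j$.
She weakly prefers her own pick in each round to that of $j$, so $u_i(P_j)-u_i(P_i)$ does not increase.
Suppose next that $j$ precedes $i$.
Then $i$ did not envy $j$ before the picks, and she weakly prefers each of her picks to the next pick of $j$.
Removing the first pick of $j$ eliminates any envy.
\end{proof}

It remains to choose the groups to which the draft is applied.
Number the items so that $s_1\le\dots\le s_m$.
For each integer $t\le0$, introduce a dummy item $t$ of size and value $0$.
Define
\[
H(t)=s_t+s_{t-n}+s_{t-2n}+\cdots,
\]
and let $p$ be the largest index in $\{0,\dots,m\}$ with $H(p)\le B$.
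Counting down from $p$, form the groups
\[
G_r=\{p-rn+1,\dots,p-(r-1)n\},\qquad r=1,\dots,\lceil p/n\rceil .
\]
Each group has $n$ members, and the real items in the groups are $1,\dots,p$.

\begin{lemma}\label{lem:tiling}
If $P$ consists of one item from each group, then $s(P)\le B$, and $s(P+g)>B$ for every item $g>p$.
\end{lemma}
\begin{proof}
The largest items of the groups have total size $H(p)$, so $s(P)\le B$.
Now let $g>p$.
The smallest items of the groups have total size $s_{p+1-n}+s_{p+1-2n}+\cdots=H(p+1)-s_{p+1}$.
Since $s_g\ge s_{p+1}$, we get $s(P+g)\ge H(p+1)>B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Start from empty bundles and run $\Draft(N,G_r,1)$ for each group, with $u_i=v_i$.
Every bundle receives one item from each group.
Delete the dummy items and give the items $g>p$ to the charity.
By Lemma~\ref{lem:tiling}, this is a non-wasteful allocation.
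By Lemma~\ref{lem:draft}, it is EF1 between agents.
\end{proof}

This allocation uses the smallest items regardless of their values, so the charity may be envied by more than one item.

\subsection{Agent-Specific Sizes}

In the model of~\cite{BKSSb,LT}, each agent $i$ has her own size function $s_i$.
She uses it both for her own bundle and for the subsets of other bundles that she considers.
EF1 allocations always exist there, but all of them may be wasteful.

\begin{theorem}\label{thm:impossible}
With agent-specific sizes, there is an instance with four agents, equal budgets and thirteen items in which no non-wasteful allocation is $\alpha$-EF1 between agents for any $\alpha>5/6$.
\end{theorem}
\begin{proof}
The agents form two teams, $\{1,2\}$ and $\{3,4\}$, with leaders $1$ and $3$.
There is one item $h$, one item $a_i$ for each agent $i$, and four \emph{small} items for each team.
Table~\ref{tbl:impossible} gives the sizes and values.

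\begin{table}[h]
\centering
\begin{tabular}{l|cc}
\hline
item & size for $i$ & value for $i$\\
\hline
$h$ & $1$ & $5$\\
$a_i$ & $1$ & $0$\\
a small item of $i$'s team & $3$ & $2$\\
$a_j$, if $i$ is a leader and $j$ is in the other team & $12$ & $5$\\
any other item & $15$ & $0$\\
\hline
\end{tabular}
\caption{The instance as seen by agent $i$. Every budget is $14$.\label{tbl:impossible}}
\end{table}

Consider a non-wasteful allocation.
The items of size $3$ or $12$ in the bundle of agent $i$ have total size at most $12$, so she always has room for $h$ and $a_i$.
A non-leader also has room for all four small items of her team.
Hence every item is allocated.
By symmetry, assume that $h$ is held by an agent $j\in\{3,4\}$.
The small items of the first team are divided between agents $1$ and $2$.
\begin{itemize}
\item Suppose that agent~1 holds $a_3$ or $a_4$.
Then she has value $5$ and no small item, so agent~2 holds all four.
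These fit the budget of agent~1, and any three of them are worth $6$ to her.
\item Suppose that agent~1 holds at least three small items.
Then agent~2 has value at most $2$.
She can afford these items, and values them at $4$ or more after removing one.
\item Otherwise, agent~1 has value at most $4$ and does not hold $a_j$.
The only other agent who can hold $a_j$ is $j$, so $\{h,a_j\}\subseteq X_j$.
For agent~1 this set has size $13$, and it is worth $5$ after either item is removed.
\end{itemize}
The three cases force $\alpha\le5/6$, $\alpha\le1/2$ and $\alpha\le4/5$, respectively.
\end{proof}

\section{Large Budget Setting and Beyond}\label{sec:large}

We return to common sizes and remove the dependence on $R$.
One algorithm yields both of the following theorems.

\begin{theorem}\label{thm:large}
Let valuations be additive and let $\kappa\ge16$ be public.
Suppose that all true and reported budgets are at least $\kappa\sigma$.
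Then there is a deterministic, polynomial-time, group strategyproof mechanism whose allocation is non-wasteful and $(1-3/\sqrt{\kappa})$-EF1.
\end{theorem}

\begin{theorem}\label{thm:all}
For every integer $L\ge4$ and every instance with additive valuations, one can compute in polynomial time a non-wasteful allocation that is $(1-2/L)$-EF$k$, where
\[
k=1+(L+4)\lceil\log_2(2L^2)\rceil .
\]
\end{theorem}

\subsection{Drafting Each Scale}

For each integer $r\ge0$, let \emph{class} $r$ be the set $C_r=\{g\in M:\sigma/2^{r+1}<s_g\le\sigma/2^r\}$.
This class and its items are \emph{light} for agent $i$ if $\sigma/2^r\le B_i/L^2$, and \emph{heavy} for her otherwise.
Let $S_r$ be the set of agents for whom class $r$ is light.
Define $u_i(g)=v_i(g)$ if $g$ is light for $i$, and $u_i(g)=0$ otherwise.

Algorithm~\ref{alg:two} drafts the classes from the smallest items to the largest.
In this order the sets $S_r$ shrink, so a rotation never hands an agent an item that is heavy for her.

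\begin{algorithm}[h]
\small
\caption{Drafting followed by balancing, with parameter $L$.\label{alg:two}}
$P_i\leftarrow\emptyset$ for each $i\in N^+$\;
\For{each nonempty class $C_r$, in decreasing order of $r$}{
  Run $\Draft(S_r,C_r,L)$ with the valuations $u_1,\dots,u_n$\;
}
$U\leftarrow M\setminus(P_1\cup\dots\cup P_n)$, and $b_i\leftarrow B_i-s(P_i)$ for each $i\in N$\;
$(Y_0,\dots,Y_n)\leftarrow\Balance(U;b_1,\dots,b_n)$\;
\Return{$X_i=P_i\cup Y_i$ for each $i\in N^+$}\;
\end{algorithm}

\begin{lemma}\label{lem:phase}
After the drafts, the bundles $P_1,\dots,P_n$ are EF1 for $u$, and each contains at most $L$ items of each class.
Moreover, for every agent $i$,
\begin{itemize}
\item[(i)] $s(P_i)\le 2B_i/L$;
\item[(ii)] the set $U_i$ of items in $U$ that are light for $i$ satisfies $\area(U_i,v_i)\le 2v_i(P_i)/L$.
\end{itemize}
\end{lemma}
\begin{proof}
Agents outside $S_r$ have $u_i(C_r)=0$, so Lemma~\ref{lem:draft} applies to every call.
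Each call adds at most $L$ items to each bundle.
This proves the first sentence.

(i) If $i$ takes part in no call, then $P_i=\emptyset$.
Otherwise let $C_r$ be the last class that she helps to draft.
Her bundle does not change after that call, and at that time only items of classes $r'\ge r$ have been allocated.
Hence
\[
s(P_i)\le L\sum_{r'\ge r}\sigma/2^{r'}=2L\sigma/2^r\le 2B_i/L .
\]

(ii) For each class $r$ that is light for $i$, let $V_r$ be her value for the items that she picked from it.
She may lose these items in later rotations, but Lemma~\ref{lem:draft} still gives $\sum_r V_r\le u_i(P_i)\le v_i(P_i)$.
If an item $g$ of such a class remains in $U$, then $i$ made $L$ picks while $g$ was available.
Thus $v_i(g)\le V_r/L$.
By Lemma~\ref{lem:area},
\[
\area(U\cap C_r,v_i)\le(1+\ln2)\,V_r/L\le 2V_r/L .
\]
Summing over the light classes proves (ii).
\end{proof}

\subsection{Approximation Ratio Analysis}

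By Lemma~\ref{lem:phase}(i), the capacities $b_i$ are positive.
Algorithm~\ref{alg:two} therefore returns an allocation in polynomial time, and it is non-wasteful because the algorithm ends with $\Balance$.

\begin{lemma}\label{lem:two}
Let $L\ge4$, $i\in N$ and $j\in N^+-i$.
Let $T\subseteq X_j$ satisfy $s(T)\le B_i$, and suppose that $T$ meets $d$ classes that are heavy for $i$.
Then there is a set $K\subseteq T$ with $|K|\le1+(L+4)d$ and
\[
v_i(X_i)\ge(1-2/L)\cdot v_i(T\setminus K).
\]
\end{lemma}
\begin{proof}
Put $\beta=1-2/L\ge1/2$, and split $T$ into $T'=T\cap P_j$ and $T''=T\cap Y_j$.
Throughout, light and heavy refer to agent $i$.

The set $T'$ contains at most $Ld$ heavy items, and $u_i$ agrees with $v_i$ on its other items.
The drafted bundles are EF1 for $u$, so there is $K'\subseteq T'$ with $|K'|\le1+Ld$ and
\begin{equation}\label{eq:first}
v_i(T'\setminus K')\le u_i(P_i)\le v_i(P_i).
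\end{equation}

Next consider $T''$.
For each heavy class $r$, let $c_r$ be the fourth largest value for $i$ among the items of $T''\cap C_r$, or $0$ if there are fewer than four.
Let $K''$ contain the four most valuable items of each such set $T''\cap C_r$, or all of them if there are fewer.
Then $|K''|\le4d$.
Define $w(g)=\min\{v_i(g),c_r\}$ on each heavy class $r$, and $w(g)=v_i(g)$ on light items.
With sums taken over the heavy classes,
\[
w(T'')=v_i(T''\setminus K'')+4\sum_r c_r .
\]
Lemma~\ref{lem:phase}(ii) bounds the area of the light items and Lemma~\ref{lem:area} bounds that of each heavy class, so
\[
\area(T'',w)\le \frac2L\, v_i(P_i)+2\sum_r c_r .
\]
By Lemma~\ref{lem:phase}(i), we have $\beta\cdot s(T'')\le\beta B_i\le b_i$.
We can thus apply Lemma~\ref{lem:envy} to $T''$.
Since $4\beta\ge2$, it gives
\begin{equation}\label{eq:second}
\beta\cdot v_i(T''\setminus K'')\le v_i(Y_i)+\frac2L\, v_i(P_i).
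\end{equation}

Let $K=K'\cup K''$.
Adding $\beta$ times \eqref{eq:first} to \eqref{eq:second}, we obtain
\[
\beta\cdot v_i(T\setminus K)\le\Big(\beta+\frac2L\Big)v_i(P_i)+v_i(Y_i)=v_i(X_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Run Algorithm~\ref{alg:two} with $L=\lfloor\sqrt\kappa\rfloor\ge4$.
Every budget is at least $L^2\sigma$, so every class is light for every agent.
Lemma~\ref{lem:two} with $d=0$ shows that the allocation is $(1-2/L)$-EF1.
Moreover, $L>\sqrt\kappa-1\ge\frac34\sqrt\kappa$, so $2/L<3/\sqrt\kappa$.

For all admissible reports we have $S_r=N$ and $u_i=v_i$.
The drafted bundles are therefore independent of the reports.
The mechanism is an offer procedure that starts from these bundles, and it is group strategyproof by Lemma~\ref{lem:offer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Run Algorithm~\ref{alg:two}.
If class $r$ is heavy for $i$ and contains an item of size at most $B_i$, then $B_i/L^2<\sigma/2^r<2B_i$.
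At most $\lceil\log_2(2L^2)\rceil$ integers $r$ satisfy these inequalities.
The claim follows from Lemma~\ref{lem:two}.
\end{proof}

\section{Conclusion and Future Directions}

We have shown that, with common sizes, approximate envy-freeness does not require withholding any item that fits.
This holds for arbitrary additive valuations.
When items are small compared with the budgets, it is also possible to come arbitrarily close to EF1 while eliciting the budgets truthfully.
With agent-specific sizes, exact EF1 can force waste.

The main open question is whether every instance with common sizes has a non-wasteful EF1 allocation.
We do not know this even for identical valuations.
For different valuations, a first step would be non-wasteful EF$k$ for an absolute constant $k$.
It is also open whether a strategyproof mechanism for private budgets can be exactly EF1, with or without waste, and whether the rate $1/\sqrt\kappa$ in Theorem~\ref{thm:large} is the best possible.

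\end{document}
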